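# Continuous flows driven by non-geometric rough paths: the threshold $p=4$ and applications to trading gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differential equations driven by Lyons' non-geometric $p$-rough paths in the tensor algebra. We ask for a continuous, non-anticipating flow of diffeomorphisms that agrees with the classical flow along straight lines. For $p<4$ it exists for all $C_b^\infty$ vector fields. For $p\ge4$ and at least two driving signals, it fails to exist for an open dense set of them. In this range a smooth one-form has a continuous additive integral, with the current position as the only state variable, if and only if it is exact up to a polynomial form of degree at most three. If $p$ is large compared with the state dimension, analytic vector fields admitting such a flow generate a finite-dimensional Lie algebra on each orbit. Schwartz one-forms can be integrated for every $p$ once finitely many state variables are added.

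## 1. Introduction

The value of a hedged position depends on the history of prices. The gain of a trading strategy is an integral along the price path, and the wealth in a portfolio solves a differential equation driven by it. In energy markets several signals usually enter at once, such as a spot price and a temperature, and some are modelled as rougher than Brownian motion. To approximate such quantities pathwise, one must first define them as continuous functionals of the data.

Rough path theory [Lyo98] describes a signal in $\mathbb R^d$ by a family
$$\mathbf X_{s,t}=(1,X^1_{s,t},\dots,X^{\lfloor p\rfloor}_{s,t}),\qquad X^j_{s,t}\in(\mathbb R^d)^{\otimes j},$$
which satisfies Chen's relation and has finite $p$-variation. The space $\Omega_p$ of these families contains the geometric rough paths, and also lifts of Itô type.

Benth, Harang and Straum [BHS24] show that polynomials in the signature approximate all continuous functionals on compact sets of such paths. Their result is for every $p$, under a hypothesis on time extensions. For $2<p<3$, Ceylan, Kwossek and Prömel [CKP26] obtain linear approximation after adding time and the bracket to the path. One would like to apply these theorems to integrals and solutions of differential equations. The following is known about the existence of these functionals.

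1. Linear equations can be solved on $\Omega_p$ for every $p$ [Lyo98].
2. Nonlinear equations can be solved on $\Omega_p$ for $p<3$ [Gub04, LeV06], and on weakly geometric paths for every $p$ [Lyo98, FV10].
3. For $p\ge3$ the usual remedy is to use branched rough paths [Gub10, HK15, BC19], as [BHS24] also points out. These carry more data than an element of $\Omega_p$. Kern and Lyons [KL23] treat general Hopf algebras, given a compatible assignment of vector fields.
4. Extension theorems [LyV07, TZ20] produce the missing data, but without asserting compatibility with the concatenation of paths.

This leaves open whether $\Omega_p$ itself supports a nonlinear calculus for $p\ge3$, under any convention for the integral. We show that, for $d\ge2$, the answer changes at $p=4$.

### 1.1. Main ideas and contribution

We prescribe no integration rule. A *solution map* (Definition 2.3) is a continuous, non-anticipating flow of diffeomorphisms of the given state space which is correct along straight lines. An *integral* (Definition 2.4) is the additive analogue. We prove the following.

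- **The threshold.** For $p<4$, every equation with $C_b^\infty$ coefficients on $\mathbb R^n$ has a solution map on $\Omega_p$. For $p\ge4$ and $d\ge2$, an open dense set of these equations has none (Theorems 4.1 and 4.4).
- **Scalar equations.** For $p\ge4$, a scalar equation with a solution map is locally a Riccati equation, apart from its drift and away from the common zeros of its noise fields (Theorem 4.6).
- **Large $p$.** For $p\ge Cn^4$, with $C$ an absolute constant, analytic noise fields on an $n$-manifold which admit a solution map generate a finite-dimensional Lie algebra on each orbit (Theorem 4.7).
- **Integrals.** For $p\ge4$, a smooth one-form has an integral exactly when it is the sum of an exact form and a polynomial form of degree at most three (Theorem 5.2). Every Schwartz one-form can be integrated with $O(p^d)$ state variables, and in general at least of order $p^{1/4}$ are needed (Theorem 5.1).

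We also verify that every element of $\Omega_p$ has a time extension with the properties assumed in [BHS24].

The first step is to show that continuity forces any solution map to come from a truncated Lie homomorphism from tensors to vector fields. Up to degree three, such a homomorphism always exists. In degree four it must respect the identity
$$[v,[v,[v,w]]]+3[v^2,vw+wv]=4[v^3,w],\tag{1.1}$$
which imposes a differential equation on the coefficients. This is the linearised Kadomtsev–Petviashvili (KP) equation.

Several ingredients are classical.

- Small loops are used to create drifts in [Sus91, FO09]. At integer $p$ we superpose loops of many scales, in the spirit of Young's lacunary example [You36].
- The projection in Section 4.1 is the first Eulerian idempotent [Reu93].
- The polynomial identity behind (1.1) is the KP dispersion relation [MJD00].
- Section 4.3 adapts arguments of Herstein [Her69] and Lewin [Lew67] from ring theory.

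To our knowledge, the results listed above for $p\ge3$ are new.

### 1.2. Organization of the paper

Section 2 contains the definitions and the time extension. Section 3 derives the algebraic structure of solution maps. Section 4 treats differential equations, and Section 5 treats integrals and trading gains. Section 6 concludes.

### 1.3. Notation

We put $V=\mathbb R^d$, with basis $e_1,\dots,e_d$, and $N=\lfloor p\rfloor$. Tensor products are written by juxtaposition, $[a,b]=ab-ba$, and $T^m=\bigoplus_{j=0}^mV^{\otimes j}$.

Smooth vector fields on a manifold $M$ are regarded as differential operators, and form the Lie algebra $\mathfrak X(M)$. We write $\operatorname{ad}f=[f,\cdot\,]$ and $f_v=\sum_iv^if_i$. The space $C_b^\infty$ consists of smooth functions that are bounded together with all derivatives, with the topology of uniform convergence of each derivative.

## 2. Basics of non-geometric rough paths

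### 2.1. Rough paths and signatures

The elements of $T^N$ with scalar part $1$ form a group under the truncated product. On this group put
$$\|g\|=\max_{1\le j\le N}(j!\,|g^j|)^{1/j}.$$
The binomial theorem gives $\|gh\|\le\|g\|+\|h\|$.

**Definition 2.1.** The space $\Omega_p$ consists of the continuous maps $(s,t)\mapsto\mathbf X_{s,t}$, $0\le s\le t<\infty$, into this group such that $\mathbf X_{s,r}\mathbf X_{r,t}=\mathbf X_{s,t}$ and
$$\varpi(s,t):=\sup\sum_i\|\mathbf X_{t_i,t_{i+1}}\|^p<\infty .$$
The supremum is over partitions of $[s,t]$. The topology is given by the distances
$$\max_{1\le j\le N}\ \sup\Big(\sum_i|X^j_{t_i,t_{i+1}}-Y^j_{t_i,t_{i+1}}|^{p/j}\Big)^{j/p}$$
on bounded time intervals.

The function $\varpi$ is a control, that is, it is continuous, superadditive and zero on the diagonal. The shift is $(\theta_r\mathbf X)_{s,t}=\mathbf X_{r+s,r+t}$. For a homogeneous tensor $a$ of degree between $1$ and $N$, put
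$$\gamma^a_{s,t}=\exp((t-s)a).$$
For $v\in V$ the path $\gamma^v$ is a straight line, and $\mathbf 1=\gamma^0$ is the constant path.

We use two standard results.

*Extension* [Lyo98, Theorems 2.2.1–2.2.2]. Each $\mathbf X\in\Omega_p$ has a unique multiplicative extension $\mathbf X^{\le\infty}$ to all levels with
$$|X^j_{s,t}|\le \frac{(C_p\varpi(s,t))^{j/p}}{\Gamma(1+j/p)}.\tag{2.1}$$
Each level is continuous in $(s,t,\mathbf X)$. We call $\mathbf X^{\le\infty}$ the signature.

*Geometric theory* [FV10, Chapters 10–12]. A path is weakly geometric if $\log\mathbf X_{s,t}$ is always a Lie polynomial. Along such paths, smooth one-forms have continuous additive integrals. Equations with $C_b^\infty$ coefficients and drift generate flows of smooth diffeomorphisms, jointly continuous in time, driver and initial point.

If $\rho$ is an algebra homomorphism from the tensor algebra to a matrix algebra, then by (2.1)
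$$\rho(\mathbf X^{\le\infty}_{s,t})=\sum_j\rho(X^j_{s,t})\tag{2.2}$$
converges, is multiplicative and is continuous. This solves linear equations on $\Omega_p$.

### 2.2. Time extension

**Proposition 2.2.** Every $\mathbf X\in\Omega_p$ extends to a $p$-rough path $\hat{\mathbf X}$ over $\mathbb Re_0\oplus V$ such that, for every word $w$ including the empty word,
$$\langle w0,\hat{\mathbf X}^{\le\infty}_{0,t}\rangle=\int_0^t\langle w,\hat{\mathbf X}^{\le\infty}_{0,s}\rangle\,ds.\tag{2.3}$$

*Proof.* Work on a bounded interval with the control $\bar\varpi(s,t)=\varpi(s,t)+t-s$. The functional $\mathbf X_{s,t}+(t-s)e_0$ has $p$-variation controlled by $\bar\varpi$, and it satisfies Chen's relation up to $O(\bar\varpi^{1+1/p})$. By [Lyo98, Theorem 3.3.1], a unique $p$-rough path $\hat{\mathbf X}$ differs from it by $O(\bar\varpi^{1+1/p})$. Uniqueness shows that $\hat{\mathbf X}$ projects onto $\mathbf X$ and has time increment $t-s$.

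For a nonempty word $w'$, the coordinate $\langle w'0,\hat{\mathbf X}^{\le\infty}_{s,t}\rangle$ is $O(\bar\varpi^{(N+1)/p})$. Up to level $N$ this follows from the construction, and above level $N$ from (2.1). By Chen's relation, the increment over $[s,t]$ of the left side of (2.3) is therefore
$$\langle w,\hat{\mathbf X}^{\le\infty}_{0,s}\rangle(t-s)+O(\bar\varpi(s,t)^{(N+1)/p}).$$
Sum over partitions with vanishing mesh. ∎

Iterating (2.3) expresses each $\int_0^Ts^k\langle w,\hat{\mathbf X}^{\le\infty}_{0,s}\rangle ds$ as a linear functional of $\hat{\mathbf X}^{\le\infty}_{0,T}$. This is the hypothesis of [BHS24, Section 2].

### 2.3. Solution maps and integrals

Let $f_0,\dots,f_d\in\mathfrak X(M)$, and consider
$$dY=f_0(Y)\,dt+\sum_{i=1}^df_i(Y)\,dX^i.\tag{2.4}$$

**Definition 2.3.** A *solution map* for (2.4) on $\Omega_p$ is a continuous map $(t,\mathbf X,y)\mapsto\Phi_t(\mathbf X)y$ from $[0,\infty)\times\Omega_p\times M$ to $M$ such that:

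1. $\Phi_t(\mathbf X)$ is a smooth diffeomorphism depending only on $\mathbf X|_{[0,t]}$;
2. $\Phi_{s+t}(\mathbf X)=\Phi_t(\theta_s\mathbf X)\circ\Phi_s(\mathbf X)$;
3. $\Phi_t(\gamma^v)$ is the flow of $f_0+f_v$ for every $v\in V$.

**Definition 2.4.** An *integral* on $\Omega_p$ of a smooth one-form $\omega$ on $V$ is a jointly continuous real function $I_t(\mathbf X,x)$, depending on $\mathbf X$ only through $\mathbf X|_{[0,t]}$, such that
$$I_{s+t}(\mathbf X,x)=I_s(\mathbf X,x)+I_t(\theta_s\mathbf X,x+X^1_{0,s}),\qquad I_t(\gamma^v,x)=\int_0^t\omega_{x+sv}(v)\,ds .$$

We assume neither a chain rule nor invariance under reparametrisation. The dependence on the coefficients is arbitrary. The flow or additivity property is essential, since without it Tietze's theorem would supply continuous extensions of real functionals from the weakly geometric paths.

## 3. The Lie algebra behind a solution map

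In this section $p>1$. A *polygon* is a path solving $\frac d{dt}\mathbf Z_{0,t}=\mathbf Z_{0,t}z_t$, where the velocity $z$ is piecewise constant and each of its values is a homogeneous tensor of degree in $[1,p)$. The next lemma shows that closed loops can produce a drift of order one while remaining small in $\Omega_p$.

**Lemma 3.1.** Let $f_0,W\in\mathfrak X(M)$, and let $\phi:\bigoplus_{1\le j<p}V^{\otimes j}\to\mathfrak X(M)$ be linear. Let $g_1,\dots,g_\nu$ be homogeneous tensors of degrees in $[1,p)$ with $e^{g_1}\cdots e^{g_\nu}=1$ in $T^N$. Suppose that following the fields $\varepsilon^{\deg g_l}\phi(g_l)$ in turn, each for unit time, sends $x$ to
$$x+\varepsilon^kW(x)+O(\varepsilon^{k+1}),\tag{3.1}$$
locally uniformly in charts, where $1\le k\le p$.

Then for each $y\in M$ and each sufficiently small $T>0$ there is a sequence of polygons converging to $\mathbf 1$ in $\Omega_p$ with the following property. The corresponding solutions of $\dot Y=(f_0+\phi(z_t))(Y)$ from $y$ converge at time $T$ to the solution of $\dot Y=(f_0+W)(Y)$ from $y$.

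*Proof.* Work in a chart around $y$. For a polygon $\mathbf Z$ and $\sigma\in[0,1]$, let $Y(\mathbf Z,\sigma)$ solve
$$\dot Y=(f_0+\phi(z_t)+\sigma W)(Y),\qquad Y_0=y .$$
Take $T\le1$ so small that $Y(\mathbf 1,1)$ stays in the chart on $[0,T]$. Put
$$[\mathbf Z]=\sup_{0\le s<t\le T}\|\mathbf Z_{s,t}\|\,(t-s)^{-1/p}.$$
All polygons below are constant after time $T$.

Fix $\mathbf Z$ and $\delta\in(0,1]$. Put $h=T/m$ and $\varepsilon=(\delta h)^{1/k}$. Define a polygon $\mathbf Z^m$ on each interval $[ih,(i+1)h]$ as follows. On the first half it runs through $\mathbf Z|_{[ih,(i+1)h]}$ at double speed. On the second half it runs through the closed loop with sides $\exp(\varepsilon^{\deg g_l}g_l)$, spending equal time on each.

*Step 1: the Hölder norm.* A part of one loop of duration $r$ has an increment of norm at most
$$C\varepsilon(r/h)^{1/p}\le C(\delta r)^{1/p},$$
where $C$ depends only on $p$ and the $g_l$. Complete loops have increment $1$. Hence
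$$\|\mathbf Z^m_{s,t}\|\le\|\mathbf Z_{s',t'}\|+2C\big(\delta\min(t-s,h)\big)^{1/p}$$
for some $s'\le t'$ with $t'-s'\le\min(2(t-s),\,t-s+h)$.

As $\mathbf Z$ is a polygon, $\|\mathbf Z_{s',t'}\|\le C_{\mathbf Z}(t'-s')^{1/q}$ for some $q<p$. So for $t-s\le\sqrt h$ the Hölder quotient of $\mathbf Z^m$ is at most $2C\delta^{1/p}+o(1)$. For $t-s>\sqrt h$ it is at most $[\mathbf Z]+o(1)$. Both estimates are uniform, and therefore
$$\limsup_{m\to\infty}\,[\mathbf Z^m]\le\max\big([\mathbf Z],\,2C\delta^{1/p}\big).\tag{3.2}$$

*Step 2: the equation.* Suppose that $\sigma\ge\delta$ and that $Y(\mathbf Z,\sigma)$ stays in the chart. Put $b=f_0+(\sigma-\delta)W$, and consider one step of the equation for $Y(\mathbf Z^m,\sigma-\delta)$, started at $x$.

The first half produces the displacement
$$\tfrac h2b(x)+\int_{ih}^{(i+1)h}\phi(z_t)(x)\,dt+O(h^2).$$
On the second half, the flow of the loop fields alone stays within $O(\varepsilon)$ of the identity, locally in $C^1$. By variation of constants and (3.1), this half produces $\delta hW(x)+\frac h2b(x)+o(h)$. The total is
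$$\int_{ih}^{(i+1)h}(f_0+\phi(z_t)+\sigma W)(x)\,dt+o(h),$$
uniformly in $i$ and for $x$ in compact sets. The discrete Gronwall lemma gives
$$Y(\mathbf Z^m,\sigma-\delta)\to Y(\mathbf Z,\sigma)\quad\text{uniformly on }[0,T].\tag{3.3}$$
In particular, the new solution stays in the chart for large $m$.

*Step 3: iteration.* Take $\delta=1/K$ and start from $(\mathbf Z,\sigma)=(\mathbf 1,1)$. Apply the construction $K$ times, choosing $m$ sufficiently large each time. The right side of (3.2) is a maximum, so the norms do not accumulate. By (3.2) and (3.3) we obtain a polygon $\mathbf Z$ with
$$[\mathbf Z]<3CK^{-1/p},\qquad |Y_T(\mathbf Z,0)-Y_T(\mathbf 1,1)|<1/K .$$
Let $K\to\infty$. ∎

**Theorem 3.2.** Let $\Phi$ be a solution map for (2.4) on $\Omega_p$. There is a linear map $\phi:T^N\to\mathfrak X(M)$ with $\phi(1)=0$ and $\phi(v)=f_v$ for $v\in V$, such that
$$\phi([a,b])=[\phi(a),\phi(b)]\qquad\text{whenever }\deg a+\deg b\le N.\tag{3.4}$$
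For homogeneous $a$ of degree in $[1,p)$, $\Phi_t(\gamma^a)$ is the flow of $f_0+\phi(a)$.

*Proof.* *Generators.* Let $a$ be homogeneous of degree $j\in[1,p)$. Since $\gamma^a$ is shift invariant, $\Phi_t(\gamma^a)$ is a continuous semigroup of diffeomorphisms. It extends to a continuous action of $\mathbb R$, by $\Phi_t=\Phi_{t+r}\circ\Phi_r^{-1}$.

A continuous action of $\mathbb R$ by smooth diffeomorphisms is jointly smooth (Bochner–Montgomery, see [MZ55, Chapter V]). So it is the flow of a smooth field $\psi(a)$. We have $\psi(0)=f_0$, and along a polygon $\Phi$ solves $\dot Y=\psi(z_t)(Y)$.

*Linearity.* Let $a,b$ have the same degree $j<p$, and let $\lambda\in[0,1]$. Consider the polygon which alternately has velocity $a$ for time $\lambda/m$ and velocity $b$ for time $(1-\lambda)/m$. As $m\to\infty$ it converges locally uniformly to $\gamma^{\lambda a+(1-\lambda)b}$. Its level $lj$ is $O((t-s)^l)$ uniformly in $m$, and its other levels vanish. Since $l>lj/p$, interpolation gives convergence in $\Omega_p$.

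For short times, the corresponding solutions converge to the flow of $\lambda\psi(a)+(1-\lambda)\psi(b)$. Continuity of $\Phi$ shows that $\psi$ is affine on $V^{\otimes j}$. Thus $\phi=\psi-f_0$ defines a linear map on the degrees below $p$.

*Brackets.* Let $2\le k\le N$ and $c=\sum_i[a_i,b_i]$, where the $a_i,b_i$ are homogeneous of positive degree and $\deg a_i+\deg b_i=k$. If $k=p$, assume that $c=0$ and omit $c$ from what follows. We claim that
$$W:=\sum_i[\phi(a_i),\phi(b_i)]-\phi(c)=0.$$

Take the free Lie algebra on symbols $\bar a_i,\bar b_i,\bar c$, weighted by the degrees of the tensors, and truncate it above weight $N$. The one-parameter subgroups of the symbols generate the associated nilpotent group. Therefore
$$\exp\Big(\sum_i[\bar a_i,\bar b_i]-\bar c\Big)$$
is a finite product of exponentials of multiples of the symbols.

Substituting the tensors gives an identity $e^{g_1}\cdots e^{g_\nu}=1$ in $T^N$. Substituting the fields $\varepsilon^{\deg a}\phi(a)$ gives an identity of differential operators modulo $\varepsilon^{N+1}$. By Taylor's formula for the composed flows, this implies (3.1).

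Lemma 3.1 and continuity of $\Phi$ at $\mathbf 1$ now show that the flows of $f_0+W$ and $f_0$ from any point agree for small times. Hence $W=0$.

This proves (3.4) in degrees below $p$. If $p=N$, the claim shows that $\sum[a_i,b_i]\mapsto\sum[\phi(a_i),\phi(b_i)]$ is well defined on the span of the commutators in $V^{\otimes N}$. Extend it linearly to $V^{\otimes N}$. ∎

## 4. Differential equations on non-geometric rough paths

### 4.1. The regime $p<4$

**Theorem 4.1.** Let $1\le p<4$. There is a continuous retraction $\Pi$ of $\Omega_p$ onto the weakly geometric $p$-rough paths, which preserves the first level and acts on each increment by a fixed polynomial map. Consequently, every equation (2.4) on $\mathbb R^n$ with $C_b^\infty$ coefficients has a solution map on $\Omega_p$, and every smooth one-form has an integral.

*Proof.* Define a linear map from tensors of degree $1$, $2$ and $3$ to Lie polynomials by
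$$\pi(u)=u,\qquad\pi(uv)=\tfrac12[u,v],\qquad\pi(uvw)=\tfrac16\big([[u,v],w]+[u,[v,w]]\big).$$
Clearly $\pi([u,v])=[u,v]$. By the Jacobi identity,
$$\pi([u,vw])=\tfrac16\big(2[u,[v,w]]+[[u,v],w]+[v,[u,w]]\big)=\tfrac12[u,[v,w]]=[u,\pi(vw)].$$
So $\pi$ is a graded Lie homomorphism modulo degree four, and it fixes Lie polynomials.

Since $N\le3$, the map $\Pi=\exp\circ\,\pi\circ\log$ is a group homomorphism which commutes with dilations. It therefore preserves Chen's relation. Level $j$ of $\Pi(g)$ is a sum of multilinear expressions in levels of $g$ whose degrees add up to $j$. By Hölder's inequality, $\mathbf X\mapsto(\Pi(\mathbf X_{s,t}))_{s\le t}$ is continuous on $\Omega_p$. Now apply the geometric theory to $\Pi\mathbf X$. ∎

**Remark 4.2.** These solutions are of Stratonovich type, and the Itô rule already fails at $p=3$. Along $\gamma^{v^2}$, the level-two Itô rule gives the flow of $f_0+(\nabla f_v)f_v$. If a solution map on $\Omega_p$ with $p\ge3$ agrees with it, then $[v,v^2]=0$ and (3.4) give
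$$0=[f_v,(\nabla f_v)f_v]=\nabla^2f_v(f_v,f_v).$$

### 4.2. The regime $p\ge4$

**Lemma 4.3.** Let $p\ge4$, and let $\phi$ be as in Theorem 3.2. For $v,w\in V$ put $D_j=\operatorname{ad}\phi(v^j)$ and $g=\phi(vw+wv)$. Then $\phi(v^2)$ and $\phi(v^3)$ commute with $f_v$, and
$$D_1g=D_2f_w,\qquad D_1^3f_w+3D_2g=4D_3f_w.\tag{4.1}$$
In particular,
$$(D_1^4+3D_2^2-4D_1D_3)f_w=0.\tag{4.2}$$

*Proof.* Let $L$ and $R$ be left and right multiplication by $v$. They commute, and
$$(L-R)^3+3(L^2-R^2)(L+R)=4(L^3-R^3).$$
Applied to $w$, this is (1.1). We also have $[v,v^2]=[v,v^3]=0$ and $[v,vw+wv]=[v^2,w]$. All these identities have degree at most four, so (3.4) transfers them to vector fields. Applying $D_1$ to the second equation in (4.1) gives (4.2). ∎

**Theorem 4.4.** Let $d\ge2$ and $n\ge1$. There is an open dense set of $(f_0,\dots,f_d)\in C_b^\infty(\mathbb R^n;\mathbb R^n)^{d+1}$ for which (2.4) has no solution map on $\Omega_p$, for any $p\ge4$.

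*Proof.* Near a point where $f_1\ne0$, choose a flow box in which $f_1=\partial_1$. On a short compact segment of the first axis consider the finitely many functions
$$\partial_1^4f_2^1(t,0),\qquad \partial^\alpha f_2^j(t,0)\quad(|\alpha|\le2,\ 1\le j\le n).\tag{4.3}$$

Suppose a solution map exists, and apply Lemma 4.3 with $v=e_1$ and $w=e_2$. The coefficients of $\phi(v^2)$ and $\phi(v^3)$ do not depend on the first coordinate. So $3D_2^2-4D_1D_3$ is an operator of order at most two whose coefficients are constant along the axis. By (4.2), the functions (4.3) are linearly dependent over $\mathbb R$.

It remains to show that linear independence in some flow box is an open and dense condition. Independence means that a Gram determinant is nonzero. A flow box built on a fixed transversal depends continuously on $f_1$, so the condition is open.

For density, first perturb $f_1$ so that it is not identically zero. Choose a field $b$, compactly supported in a flow box, whose transverse derivatives $\partial^{\alpha'}b^j(t,0)$, for $|\alpha'|\le2$ and $j\le n$, are nonzero bump functions with disjoint supports inside the segment. The derivatives of a nonzero bump function are linearly independent, so the family (4.3) formed from $b$ is independent. The Gram determinant for $f_2+sb$ is then a polynomial in $s$ with nonzero leading coefficient. It is nonzero for all small $s\ne0$. ∎

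**Corollary 4.5.** Let $p\ge4$, $d\ge2$ and $q\ge1$. There is no continuous non-anticipating map from $\Omega_p$ to the weakly geometric $q$-rough paths which commutes with shifts and sends straight lines to their canonical lifts.

*Proof.* Composing it with the geometric theory would give a solution map for every $C_b^\infty$ equation. ∎

For scalar equations the exceptions can be identified.

**Theorem 4.6.** Let $\dim M=1$ and $p\ge4$, and suppose (2.4) has a solution map on $\Omega_p$. Near each point where $f_1,\dots,f_d$ do not all vanish, there is a coordinate $\zeta$ in which
$$f_i=(a_i+b_i\zeta+c_i\zeta^2)\,\partial_\zeta,\qquad 1\le i\le d,$$
with constant $a_i,b_i,c_i$. Conversely, driftless equations of this form on the projective line have solution maps for all $p$.

*Proof.* Choose $v$ and a coordinate $x$ on an interval with $f_v=\partial_x$. By Lemma 4.3, $\phi(v^2)=\lambda\partial_x$ and $\phi(v^3)=\mu\partial_x$ with constants $\lambda,\mu$. Writing $f_w=b\,\partial_x$, equations (4.1) give
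$$b'''=\kappa b',\qquad\kappa=4\mu-3\lambda^2 .$$

Let $\psi_1,\psi_2$ solve $\psi''=\kappa\psi/4$, with $\psi_1'\psi_2-\psi_1\psi_2'=1$ and $\psi_2\neq0$ at the given point. Then $b$ is a linear combination of $\psi_1^2$, $\psi_1\psi_2$ and $\psi_2^2$. The coordinate $\zeta=\psi_1/\psi_2$ satisfies $\zeta'=\psi_2^{-2}$, so it has the required property for every $w$.

For the converse, let the real $2\times2$ matrices (2.2) act on the projective line. ∎

For example, $dY=dX^1+\tanh(Y)\,dX^2$ has a solution map on $\Omega_p$ exactly when $p<4$, because $\tanh'''/\tanh'$ is not constant.

### 4.3. The regime of large $p$

Linear equations have solution maps for every $p$, and their vector fields generate finite-dimensional Lie algebras. For large $p$ this finiteness is necessary. Put
$$R(n)=n+2n^2(2n+1)^2 .$$

**Theorem 4.7.** Let $\dim M=n$ and $p\ge3R(n)+4$, and suppose (2.4) has a solution map on $\Omega_p$. Let $O\subset M$ be a connected immersed submanifold to which $f_1,\dots,f_d$ are tangent. Assume that these fields are real analytic on $O$ and that their iterated brackets span its tangent spaces. Then $f_1|_O,\dots,f_d|_O$ generate a Lie algebra of dimension at most $R(n)$.

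If the fields are analytic on $M$, each of their orbits satisfies these assumptions [Nag66].

*Proof.* Put $R=R(n)$ and $m=R+1$, so that $3m+1\le N$. For a word $I=i_1\dots i_k$ write
$$\Lambda_I(a)=\operatorname{ad}f_{i_1}\cdots\operatorname{ad}f_{i_k}\,\phi(a).$$

*Step 1.* We show that for each $y\in M$ the space
$$\{a\in T^m:\ \Lambda_I(a)(y)=0\text{ for all }|I|\le m+1\}\tag{4.4}$$
has codimension at most $R$ in $T^m$.

Fix a chart at $y$ and one coordinate direction. Let $B(a,b)$ be that component of $\phi([a,b])(y)$, and put
$$U_j=\{a\in T^j:\ B(a,T^{N-j})=0\}.$$
By (3.4), $B(a,b)$ depends on $a$ only through $\phi(a)(y)$ and the gradient at $y$ of one component of $\phi(a)$. So $U_j$ has codimension at most $r=2n$ in $T^j$. The identity $[ab,c]=[a,bc]+[b,ca]$ gives
$$U_iU_j\subset U_{i+j}\qquad(i+j\le N).$$

Consequently, left and right multiplication by $a\in U_m$ induce two linear maps $T^m/U_m\to T^{2m}/U_{2m}$. Their vanishing imposes at most $2r^2$ linear conditions on $a$. When both vanish, $(s,t)\mapsto sat$ induces a bilinear map from $(T^m/U_m)^2$ to $T^{3m}/U_{3m}$. Its vanishing imposes at most $r^3$ further conditions. Hence
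$$T^maT^m\subset U_{3m}$$
for all $a$ in a subspace of $T^m$ of codimension at most $r+2r^2+r^3=r(r+1)^2$.

For such $a$ and $1\le k\le m+1$, the tensor $[e_{i_2},[\dots,[e_{i_k},a]]]$ lies in $U_{3m}$. Since $e_{i_1}\in T^{N-3m}$, the chosen component of $\Lambda_I(a)(y)$ vanishes. Impose these conditions for all $n$ components, together with $\phi(a)(y)=0$. The total number of conditions is at most $nr(r+1)^2+n=R$.

*Step 2.* Let $\mathcal L_m\subset T^m$ be the space of Lie polynomials. For $y\in O$ put
$$E_k(y)=\{a\in\mathcal L_m:\ \Lambda_I(a)(y)=0\text{ for }|I|\le k\}.$$
Ranks are lower semicontinuous. So there is a nonempty connected open set $O'\subset O$ on which $E_0,\dots,E_{m+1}$ are smooth subbundles of $O'\times\mathcal L_m$. They are decreasing, and by Step 1 their codimensions are at most $R$. Therefore $E_k=E_{k+1}$ on $O'$ for some $k\le m$.

Let $a(\cdot)$ be a smooth section of $E_k$, and let $|I|\le k$. The vector field $y\mapsto\Lambda_I(a(y))(y)$ vanishes on $O'$. Bracketing it with $f_i$ gives, at each point,
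$$\Lambda_I(f_ia)+\Lambda_{iI}(a)=0 .$$
The second term vanishes because $E_k=E_{k+1}$. So the derivative $f_ia$ is again a section of $E_k$.

The sections are thus stable under differentiation along the $f_i$ and their brackets, and hence in all directions of $O'$. It follows that $E_k(y)$ is a fixed subspace $E\subset\mathcal L_m$. For $a\in E$ the field $\phi(a)$ vanishes on $O'$, and by analyticity on $O$. Hence $\dim\phi(\mathcal L_m)|_O\le R$.

Unless all the fields vanish on $O$, two consecutive spaces in the chain
$$\phi(\mathcal L_1)|_O\subset\dots\subset\phi(\mathcal L_{R+1})|_O$$
must coincide. That space is stable under every $\operatorname{ad}f_i$, so it is the whole generated Lie algebra. ∎

## 5. Gains of trading strategies

A strategy holding $\omega_i(X_t)$ units of asset $i$ has the gain $\int\omega(X)\,dX$. This is the last coordinate of the driftless system
$$f_v=\partial_v+\omega(v)\,\partial_z\qquad\text{on }V\times\mathbb R.\tag{5.1}$$
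An *extension* of (5.1) is a system on a manifold containing $V\times\mathbb R$ as a submanifold, whose fields are tangent to $V\times\mathbb R$ and restrict to (5.1).

### 5.1. Integration with additional state variables

For a tensor $a$ and $\xi\in\mathbb C^d$, let $a(\xi)$ be its value when each $e_i$ is replaced by the scalar $\xi_i$. Put $A_{s,t}(\xi)=(\log\mathbf X_{s,t})(\xi)$, with the logarithm taken in $T^N$. This is a real polynomial of degree at most $N$, and it is additive in $(s,t)$. Moreover,
$$\mathbf X^{\le\infty}_{s,t}(\xi)=e^{A_{s,t}(\xi)}.$$
Indeed, a term of degree $j>N$ in the logarithm of the left side is additive and $O(\varpi^{j/p})$, so it is zero.

For $u\in\mathbb R^d$ and $\beta\in\mathbb C^d$, apply (2.2) to
$$\rho(v)=\begin{pmatrix}iu\cdot v/2&\beta\cdot v\\0&-iu\cdot v/2\end{pmatrix},$$
and write
$$e^{-A_{s,t}(-iu/2)}\rho(\mathbf X^{\le\infty}_{s,t})=\begin{pmatrix}e^{iH_{s,t}(u)}&J_{s,t}(u,\beta)\\0&1\end{pmatrix}.$$
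Here $iH_{s,t}(u)=A_{s,t}(iu/2)-A_{s,t}(-iu/2)$. Thus $H_{s,t}$ is an additive, odd and *real* polynomial, with linear part $u\cdot X^1_{s,t}$.

The function $J$ is linear in $\beta$, and $J_{s,t}(0,\beta)=\beta\cdot X^1_{s,t}$. Multiplicativity gives
$$J_{s,t}=J_{s,r}+e^{iH_{s,r}}J_{r,t}.\tag{5.2}$$
Along $\gamma^v$ we have
$$H_{0,t}=t\,u\cdot v,\qquad J_{0,t}=\int_0^te^{isu\cdot v}\beta\cdot v\,ds.\tag{5.3}$$

Let $\mathcal P$ be the space of real odd polynomials on $\mathbb R^d$ of degree at most $N$. For fixed $d$ its dimension is $O(p^d)$. We identify $x\in V$ with the polynomial $u\mapsto u\cdot x$.

**Theorem 5.1.** Let $p\ge1$, and let $\omega_x=\int e^{iu\cdot x}\hat\omega(u)\,du$ be a Schwartz one-form.

1. The formula
$$\Phi_t(\mathbf X)(P,z)=\Big(P+H_{0,t},\ z+\operatorname{Re}\int e^{iP(u)}J_{0,t}(u,\hat\omega(u))\,du\Big)$$
defines a solution map on $\Omega_p$ for an extension of (5.1) to $\mathcal P\times\mathbb R$.
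2. Suppose $\omega$ is also real analytic and not closed. If an $n$-dimensional extension of (5.1) has a solution map on $\Omega_p$, then $p<3R(n)+4$.

*Proof.* Split $[0,t]$ into at most $1+(1+|u|)^p\varpi(0,t)$ intervals on which $\varpi\le(1+|u|)^{-p}$. On each of them, $A(-iu/2)$ is bounded by a constant depending only on $p$ and $d$. By (2.1), so is $J$ when $|\beta|\le1+|u|$. Since $|e^{iH}|=1$, formula (5.2) and linearity in $\beta$ give
$$|J_{0,t}(u,\beta)|\le C\,(1+\varpi(0,t))\,(1+|u|)^{p-1}|\beta| .$$

By dominated convergence, $\Phi$ is jointly continuous and smooth in $P$. Its triangular form makes it a diffeomorphism, and (5.2) gives the flow property. By (5.3), along $\gamma^v$ it is the flow of
$$\partial_v+\Big(\operatorname{Re}\int e^{iP(u)}\hat\omega(u)\cdot v\,du\Big)\partial_z .$$
These fields restrict to (5.1) on $V\times\mathbb R$.

For the second statement, put $F=d\omega$. The iterated brackets of (5.1) are the fields $\partial^\alpha F_{ij}\,\partial_z$. Since $F$ is analytic and nonzero, the system is bracket generating. These fields span an infinite-dimensional space, because the Fourier transform shows that no nonzero Schwartz function satisfies a nontrivial linear equation with constant coefficients. Apply Theorem 4.7. ∎

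The cubic coefficients of $P$ act on $\omega$ as the times of Airy equations. In this construction the third-order brackets of the driver disperse the integrand.

### 5.2. Integration without additional state variables

**Theorem 5.2.** Let $p\ge4$. A smooth one-form $\omega$ on $\mathbb R^d$ has an integral on $\Omega_p$ if and only if $\omega=d\chi+\eta$, where $\chi$ is smooth and the coefficients of $\eta$ are polynomials of degree at most three.

*Proof.* *Necessity.* Put $F=d\omega$, so that $F(v,w)=\partial_v\omega(w)-\partial_w\omega(v)$. The Poincaré lemma gives the primitive
$$\eta_x(w)=\int_0^1t\,F_{tx}(x,w)\,dt\tag{5.4}$$
of $F$. It therefore suffices to show that $F$ is a polynomial of degree at most two.

Convolving $I$ in $x$ with a compactly supported mollifier gives an integral of the mollified form. Polynomials of degree at most two are closed under locally uniform limits. So we may assume that $I$ is smooth in $x$. Then
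$$(x,z)\mapsto\big(x+X^1_{0,t},\ z+I_t(\mathbf X,x)\big)$$
is a solution map for (5.1).

For homogeneous $a$ of degree two or three, the path $\gamma^a$ has no first level. Hence $\phi(a)$ is a function of $x$ times $\partial_z$, and any two such fields commute. Write $\phi(v^3)=c(x)\,\partial_z$. Lemma 4.3 gives
$$\partial_vc=0,\qquad\partial_v^2F(v,w)=-4\,\partial_wc .$$
Therefore $\partial_v^3F(v,w)=0$ for all $v,w$.

So $t\mapsto F_{tx}(x,w)$ equals its Taylor polynomial of degree two at $t=0$, and the coefficient of $t^k$ is a polynomial of degree $k+1$ in $x$. By (5.4), $\eta$ has degree at most three. Thus $F=d\eta$ has degree at most two.

*Sufficiency.* The form $d\chi$ has the integral $\chi(x+X^1_{0,t})-\chi(x)$. For the polynomial part, let $H^{(3)}$ be the cubic part of $H$, take $\beta\in\mathbb R^d$, and put
$$K_t(\mathbf X,x)=e^{iu\cdot x}J_{0,t}(u,\beta)-iH^{(3)}_{0,t}(u)\,\beta\cdot(x+X^1_{0,t}).$$
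By (5.2), the defect $K_{s+t}(\mathbf X,x)-K_s(\mathbf X,x)-K_t(\theta_s\mathbf X,x+X^1_{0,s})$ equals
$$e^{iu\cdot x}\big(e^{iH_{0,s}(u)}-e^{iu\cdot X^1_{0,s}}\big)J_{s,s+t}(u,\beta)-iH^{(3)}_{0,s}(u)\,\beta\cdot X^1_{s,s+t}.$$
This is $O(|u|^4)$ as $u\to0$. Hence, for $|\alpha|\le3$, the function
$$\operatorname{Re}\big(i^{-|\alpha|}\partial_u^\alpha K_t|_{u=0}\big)$$
is additive. It is a polynomial in $x$ and the signature terms of level at most four, so it is continuous. By (5.3), it is an integral of $x^\alpha\,\beta\cdot dx$. ∎

**Example 5.3.** Let $X^1$ be a power price and $X^2$ a temperature. Suppose a retailer holds $g(X^2_t)$ units of power, where $g$ is smooth. For $p<4$ the gain $\int g(X^2)\,dX^1$ has an integral on $\Omega_p$ for every such $g$.

For $p\ge4$ it has one exactly when $g$ is a polynomial of degree at most three, which excludes every bounded non-constant position. When it exists, it can be chosen as a polynomial in the initial point and finitely many signature terms, as in the payoff class of [BHS24].

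## 6. Conclusion

With at least two driving signals, non-geometric rough paths in the tensor algebra support continuous flows for all $C_b^\infty$ equations exactly when $p<4$. From $p=4$ on, the linearised KP equation restricts the coefficients. For the approximation theory of [BHS24], this means that the time extension is always available, while time-consistent gains and nonlinear dynamics in general are not.

For integrals of Schwartz one-forms, finitely many additional state variables remove the obstruction. We do not know whether this is possible for a general nonlinear equation at a fixed $p\ge4$. Theorem 4.7 shows that, for an analytic bracket-generating system with an infinite-dimensional Lie algebra, the number of such variables cannot stay bounded as $p$ grows. We have not optimised the bound $3R(n)+4$.

## References

[BC19] H. Boedihardjo, I. Chevyrev. An isomorphism between branched and geometric rough paths. *Ann. Inst. H. Poincaré Probab. Statist.* 55 (2019).

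[BHS24] F. E. Benth, F. A. Harang, F. Straum. Universal approximation on non-geometric rough paths and applications to financial derivatives pricing. arXiv:2412.16009.

[CKP26] M. Ceylan, A. P. Kwossek, D. J. Prömel. Universal approximation with signatures of non-geometric rough paths. arXiv:2602.05898.

[FO09] P. Friz, H. Oberhauser. Rough path limits of the Wong–Zakai type with a modified drift term. *J. Funct. Anal.* 256 (2009).

[FV10] P. Friz, N. Victoir. *Multidimensional Stochastic Processes as Rough Paths.* Cambridge University Press, 2010.

[Gub04] M. Gubinelli. Controlling rough paths. *J. Funct. Anal.* 216 (2004).

[Gub10] M. Gubinelli. Ramification of rough paths. *J. Differential Equations* 248 (2010).

[Her69] I. N. Herstein. *Topics in Ring Theory.* University of Chicago Press, 1969.

[HK15] M. Hairer, D. Kelly. Geometric versus non-geometric rough paths. *Ann. Inst. H. Poincaré Probab. Statist.* 51 (2015).

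[KL23] H. Kern, T. Lyons. Flow techniques for non-geometric RDEs on manifolds. arXiv:2310.13556.

[LeV06] A. Lejay, N. Victoir. On $(p,q)$-rough paths. *J. Differential Equations* 225 (2006).

[Lew67] J. Lewin. Subrings of finite index in finitely generated rings. *J. Algebra* 5 (1967).

[Lyo98] T. Lyons. Differential equations driven by rough signals. *Rev. Mat. Iberoamericana* 14 (1998).

[LyV07] T. Lyons, N. Victoir. An extension theorem to rough paths. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 24 (2007).

[MJD00] T. Miwa, M. Jimbo, E. Date. *Solitons.* Cambridge University Press, 2000.

[MZ55] D. Montgomery, L. Zippin. *Topological Transformation Groups.* Interscience, 1955.

[Nag66] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18 (1966).

[Reu93] C. Reutenauer. *Free Lie Algebras.* Oxford University Press, 1993.

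[Sus91] H. J. Sussmann. Limits of the Wong–Zakai type with a modified drift term. In *Stochastic Analysis*, Academic Press, 1991.

[TZ20] N. Tapia, L. Zambotti. The geometry of the space of branched rough paths. *Proc. London Math. Soc.* 121 (2020).

[You36] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67 (1936).
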